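\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\Vor}{Vor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{On the Cost of Codimension for $\ell_\infty$-Robust Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness can force a decision boundary to be complicated. Khoury and Hadfield-Menell showed that a ReLU network which comes within $\tau$ of the optimal Euclidean margin between two concentric $k$-spheres has a decision boundary with $\Omega(\tau^{-k/2})$ facets. In the Euclidean norm the exponent is $O(k)$ for any two $k$-manifolds, whatever the embedding dimension $d$. We show that under $\|\cdot\|_\infty$ the worst-case exponent is $\Theta(\min\{d,k\sqrt d\})$. It therefore grows without bound with the codimension, even for two curves arbitrarily close to parallel segments. Specifically, we construct (1) a set of $2^{O(\sqrt d)}$ points on which one hyperplane is robust at every radius below two thirds of the optimum, while two thirds itself requires $2^{\Omega(d)}$ linear regions, (2) $C^2$ manifolds with exponent $\Omega(\min\{d,k\sqrt d\})$ and $C^\infty$ manifolds with exponent $\Omega(\min\{d,k^2\})$, for networks of any depth and width, and (3) for every pair of manifolds, a robust network whose decision boundary has $O(\tau^{-\min\{d,9k\sqrt d\}})$ facets.

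\textbf{keywords:} adversarial examples, codimension, linear regions, lower bounds
\end{abstract}

\section{Introduction}

A classifier that resists adversarial examples must be correct on a whole neighborhood of the data. A surface that separates such neighborhoods can be far more intricate than one that only separates the data \citep{Madry18}. \citet{KH18} studied this effect in a model where each class is a $k$-dimensional manifold in $\R^d$. For two concentric spheres, their Theorem~7 shows that a ReLU network whose robust radius is within $\tau$ of the optimum has $\Omega(\tau^{-k/2})$ linear regions. The proof counts the facets of the decision boundary.

Their paper also argues that high codimension makes robustness hard, and that the adversary's norm changes the geometry of the problem. Neither theme enters their Theorem~7, which is Euclidean and has codimension one. Indeed, in the Euclidean norm codimension can do only limited harm: their sampling theorem gives a nearest neighbor classifier with $O(\tau^{-2k})$ facets for every $d$. In this paper we ask how far the lower bound can be raised when both themes are brought in. For the $\|\cdot\|_\infty$ adversary, we determine the best possible exponent up to an absolute constant factor, for all $k$ and $d$.

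We prove three results. First, we give a set of $n=2^{O(\sqrt d)}$ points for which robustness at two thirds of the optimal radius requires $2^{\Omega(d)}=n^{\Omega(\log n)}$ facets, and hence as many linear regions (Theorem~\ref{thm:finite}). In the Euclidean norm $n^2$ facets always suffice. Second, and mainly, we construct a fixed pair of nearly flat $C^2$ discs of dimension $k$ that require
\[
\tau^{-\Omega(\min\{d,\;k\sqrt d\})}
\]
facets for all small $\tau$, and a $C^\infty$ pair that requires $\tau^{-\Omega(\min\{d,k^2\})}$ (Theorem~\ref{thm:main}). Already at $k\approx\sqrt d$, smooth manifolds have an exponent of the same order as the worst compact subsets of $\R^d$. Third, we show that no pair of $k$-manifolds has a facet exponent larger than $\min\{d,9k\sqrt d\}$ (Theorem~\ref{thm:upper}).

\section{Related Work}

Our question comes from the study of robust classification. Our tools come from discrete geometry and Boolean function complexity.

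\subsection{Adversarial Examples}

The closest earlier result is the bound of \citet{KH18} described above. We know of no previous lower bound on facets or linear regions whose exponent grows with $d$ while $k$ stays fixed.

\citet{Li22} count parameters rather than regions. They prove an $\exp(\Omega(d))$ lower bound for linearly separable data, using a grid with exponentially many points in $d$, and they give upper and lower bounds exponential in $k$ for data on a $k$-manifold. \citet{Moshkovitz21} show that axis-parallel decision trees can need size $2^{\Omega(d)}$ on $\|\cdot\|_\infty$-separated data, using the $2^d$ points of the parity function. Theorem~\ref{thm:finite} uses only $2^{O(\sqrt d)}$ points, and it allows facets of any orientation with no tree structure.

\subsection{Convex Decompositions and Certificate Complexity}

A polyhedron with a short description may need many convex pieces \citep{Chazelle84}, and a well-spaced sample of a smooth surface may have a large Voronoi diagram \citep{Erickson01}. Under $\|\cdot\|_\infty$, the Voronoi diagram of $n$ points in general position has worst-case complexity $\Theta(n^{\lceil d/2\rceil})$ \citep{Boissonnat98}. These results concern a prescribed polyhedron or diagram. A classifier may place its boundary anywhere between the two neighborhoods, and a lower bound must handle every placement.

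To do this we use a set system from the study of unambiguous DNF formulas. \citet{Balodis21} found a nearly quadratic gap between the width of such a formula and its certificate complexity, and \citet{Pabbaraju26} removed the logarithmic factors. Lemma~\ref{lem:sets} is a two-class version of Pabbaraju's construction, and the idea of its proof is his. We then replace each element of the system by a small gadget and bound the share of a product set of test inputs that one piece can contain. This plan follows lifting arguments in communication complexity \citep{Goos16,Pabbaraju26}, with convex sets in place of rectangles. What we add is the geometric gadgets, the argument for convex facets, and the realization on fixed manifolds at all scales at once.

The tree in our upper bound is a binary space partition \citep{Paterson92}. Splitting on a coordinate that separates many pairs is an idea from \citet{Ehrenfeucht89} and \citet{Fredman96}.

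\section{The Geometry of Robust Decision Boundaries}
\label{sec:geom}

Throughout, $d\ge2$, and distances are measured in $\|\cdot\|_\infty$ unless another norm is named. A \emph{dataset} $\M=\M_1\cup\M_2$ consists of two disjoint nonempty compact subsets of $\R^d$, called the classes. The \emph{tubular neighborhood} $\M_c^\epsilon$ is the set of points at distance at most $\epsilon$ from $\M_c$. The \emph{decision axis} $\Lambda_\infty$ is the set of points equidistant from the two classes. Its distance to $\M$, written $\rch_\infty\Lambda_\infty$, equals $\frac12\dist(\M_1,\M_2)$, and robustness is possible exactly at smaller radii. We call $\M$ \emph{normalized} if $\dist(\M_1,\M_2)=2$, so that this optimal radius is $1$.

A continuous function $f:\R^d\to\R$ is \emph{$\epsilon$-robust} if $f>0$ on $\M_1^\epsilon$ and $f<0$ on $\M_2^\epsilon$. Its decision boundary is $\D_f=f^{-1}(0)$. The number of \emph{facets} of $f$ is the least number of convex sets whose union is $\D_f$. The number of \emph{linear regions} of a ReLU network is the least number of convex polyhedra that cover $\R^d$ and on each of which the network is affine. As in \citet{KH18}, regions are convex, and this convention matters for our bounds.

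Let $F(\M,\epsilon)$ and $N(\M,\epsilon)$ be the least numbers of facets and of linear regions among all $\epsilon$-robust ReLU networks. Both are nondecreasing in $\epsilon$. A linear region meets $\D_f$ in a convex set, so
\[
F(\M,\epsilon)\le N(\M,\epsilon).
\]
Every continuous piecewise affine function with finitely many polyhedral pieces is computed by a ReLU network \citep[Theorem 2.1]{Arora18}, so for upper bounds it suffices to describe such a function. Asymptotic statements in $\tau$ refer to $\tau\to0$. Multiplicative constants may depend on $\M$, but constants in exponents are absolute.

For comparison, suppose that two compact $C^1$ $k$-manifolds are at \emph{Euclidean} distance $2$. Take Euclidean $\tau$-covers $X_c\subset\M_c$ of size $O(\tau^{-k})$. A point within $1-\tau$ of one class is within $1$ of a sample of that class, and at least $1+\tau$ from the other class. Thus the nearest neighbor rule
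\[
f(x)=\max_{a\in X_1}\bigl(2\langle a,x\rangle-\|a\|_2^2\bigr)-\max_{b\in X_2}\bigl(2\langle b,x\rangle-\|b\|_2^2\bigr)
\]
is robust at Euclidean radius $1-\tau$, as in Theorem~3 of \citet{KH18}. Its boundary is the union of the convex sets $\Vor(a)\cap\Vor(b)$ in which Voronoi cells of opposite classes meet. So it has at most $|X_1||X_2|\in O(\tau^{-2k})$ facets, for every $d$.

\section{A Lower Bound at a Fixed Radius}
\label{sec:finite}

\subsection{Three Points in the Plane}

Consider the sets
\begin{equation}
\label{eq:three}
Y^{\In}=\{(-\tfrac23,\tfrac23)\},\qquad Y^{\Out}=\{(\tfrac43,0),\,(0,-\tfrac43)\},
\end{equation}
which are at distance $2$. The test points $(\frac23,\frac23)$ and $(-\frac23,-\frac23)$ are both within $\frac23$ of $Y^{\Out}$, but their midpoint is within $\frac23$ of $Y^{\In}$. So the average of two test points lands near one set or the other according to whether the two points are equal.

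We give this property a name. For an integer $q\ge2$, a \emph{$(q,\epsilon)$-switch} consists of finite sets $Y^{\In},Y^{\Out}\subset\R^2$, test points $g_0,\dots,g_{q-1}\in\R^2$, and rest points $o^{\In},o^{\Out}\in\R^2$ such that
\begin{enumerate}
\item[(S1)] $\dist(Y^{\In},Y^{\Out})\ge2$;
\item[(S2)] every $g_u$ is within $\epsilon$ of $Y^{\Out}$, of $o^{\In}$, and of $o^{\Out}$;
\item[(S3)] if $u\neq u'$, then $(g_u+g_{u'})/2$ is within $\epsilon$ of $Y^{\In}$.
\end{enumerate}
With both rest points at the origin, \eqref{eq:three} is a $(2,\frac23)$-switch.

We will place many switches in orthogonal coordinate planes. Under $\|\cdot\|_\infty$, the adversary can spend its whole budget in every plane at once, yet a single plane is enough to keep two data points apart. Each data point can therefore use only a few of the planes, provided that any two points of opposite classes use a common one.

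\subsection{An Exponential Lower Bound from Few Points}

The following lemma decides which planes each point uses. It is adapted from \citet{Pabbaraju26} and proved in Appendix~\ref{sec:aux}.

\begin{lemma}
\label{lem:sets}
Let $m$ be a positive multiple of $4$, and let $V$ be the disjoint union of sets $V_1,V_2$ of size $m^2$. There are families $\T_1,\T_2$, each of at most $m2^m$ subsets of $V$, such that
\begin{enumerate}
\item[(a)] every set in either family has at most $12m$ elements;
\item[(b)] every set in $\T_1$ intersects every set in $\T_2$;
\item[(c)] for $c\in\{1,2\}$ and every $D\subset V_c$ with $|D|\ge m^2/4$, some $T\in\T_c$ satisfies $T\cap V_c\subset D$.
\end{enumerate}
\end{lemma}

Fix these families, a $(q,\epsilon)$-switch, and a number $\zeta$ with $\frac12\le\zeta\le\epsilon<1$. Write a point of $\R^{4m^2+1}$ as $(x,z)$, where $x$ has one \emph{block} $x_i\in\R^2$ for each $i\in V$, and $z\in\R$ is the \emph{height}. Let $o_c\in(\R^2)^V$ have block $o^{\In}$ at every $i\in V_c$ and block $o^{\Out}$ elsewhere. For $T\in\T_c$, let $\Sigma_{c,T}$ be the set of all $x$ such that
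\[
x_i\in Y^{\In}\ \text{ for } i\in T\cap V_c,\qquad
x_i\in Y^{\Out}\ \text{ for } i\in T\setminus V_c,\qquad
x_i=(o_c)_i\ \text{ for } i\notin T.
\]
Define a finite dataset $X=X_1\cup X_2$ by
\begin{equation}
\label{eq:data}
X_c=\bigl\{\bigl(o_c,\,(-1)^c(2-\zeta)\bigr)\bigr\}\ \cup\ \bigcup_{T\in\T_c}\Sigma_{c,T}\times\{(-1)^c\zeta\}.
\end{equation}
We call the first point the \emph{anchor} of class $c$.

\begin{lemma}
\label{lem:core}
The dataset \eqref{eq:data} satisfies $\dist(X_1,X_2)\ge2$. Every continuous function that is $\epsilon$-robust for it has at least $\frac12q^{m^2/8}$ facets.
\end{lemma}

\begin{proof}
An anchor differs in height by at least $2$ from every point of the other class. For $x\in\Sigma_{1,T}$ and $x'\in\Sigma_{2,T'}$, choose $i\in T\cap T'$. One of $x_i,x_i'$ lies in $Y^{\In}$ and the other in $Y^{\Out}$, so $\|x-x'\|_\infty\ge2$ by (S1).

Now let $f$ be $\epsilon$-robust, with $\D_f$ a union of $K$ convex sets. Put $U=\{0,\dots,q-1\}^V$, and for $u\in U$ let $g(u)=(g_{u_i})_{i\in V}$. By (S2) and the inequality $1-\zeta\le\epsilon$, the points $(g(u),-1)$ and $(g(u),1)$ are within $\epsilon$ of the anchors of classes $1$ and $2$ respectively. Hence there is $z_u\in(-1,1)$ with $p_u=(g(u),z_u)\in\D_f$.

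Sort the elements $u\in U$ into at most $2K$ groups, according to a convex set that contains $p_u$ and to whether $z_u\le0$. It suffices to show that every group $E$ has size at most $q^{-m^2/8}|U|$. We treat a group with $z_u\le0$. The other case follows by exchanging the classes.

We claim that if $u,u'\in E$ agree on $V_2$, then the set $D\subset V_1$ on which they differ has fewer than $m^2/4$ elements. Otherwise there is $T\in\T_1$ with $T\cap V_1\subset D$. Consider the midpoint $(x,z)$ of $p_u$ and $p_{u'}$.
\begin{itemize}
\item For $i\in T\cap V_1$ we have $u_i\ne u_i'$, so $x_i$ is within $\epsilon$ of $Y^{\In}$ by (S3).
\item For $i\in T\cap V_2$ we have $x_i=g_{u_i}$, which is within $\epsilon$ of $Y^{\Out}$ by (S2).
\item For $i\notin T$, the block $x_i$ is within $\epsilon$ of $(o_1)_i$, by (S2) and the convexity of balls.
\item The height $z$ lies in $[-1,0]$, so $|z+\zeta|\le\max\{\zeta,1-\zeta\}\le\epsilon$.
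\end{itemize}
Since $\Sigma_{1,T}$ is a product over the blocks, $(x,z)\in X_1^\epsilon$, and so $f(x,z)>0$. But $p_u$ and $p_{u'}$ lie in one convex subset of $\D_f$, so $f(x,z)=0$. This contradiction proves the claim.

Fix $u\in E$. Let $u'$ be uniform among the elements of $U$ that agree with $u$ on $V_2$, and let $A$ be the number of indices in $V_1$ at which $u'$ agrees with $u$. We have $2-1/q\le q^{5/8}$: this is a direct check for $q=2,3$, and $q^{5/8}>2$ for $q\ge4$. Therefore
\[
\mathbb E\,q^A=(2-1/q)^{m^2}\le q^{5m^2/8}.
\]
The claim and Markov's inequality give
\[
\Pr[u'\in E]\le\Pr[A\ge 3m^2/4]\le q^{-m^2/8}.
\]
Thus $E$ contains at most a $q^{-m^2/8}$ fraction of the elements of $U$ with any given restriction to $V_2$, and hence of $U$.
\end{proof}

\begin{theorem}
\label{thm:finite}
Let $m$ be a positive multiple of $4$ and let $d=4m^2+1$. There is a normalized dataset $X\subset\R^d$ with at most $2^{14m}$ points such that a linear function is $\epsilon$-robust for every $\epsilon<\frac23$, while
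\[
N(X,\tfrac23)\ \ge\ F(X,\tfrac23)\ \ge\ 2^{m^2/8-1}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:core} to the switch \eqref{eq:three} with $\zeta=\frac23$. There are at most $2(m2^m2^{12m}+1)\le2^{14m}$ points. An anchor is at distance exactly $2$ from each non-anchor point of the other class, so $X$ is normalized. The function $f(x,z)=-z$ is $\epsilon$-robust for every $\epsilon<\frac23$.
\end{proof}

Theorem~\ref{thm:finite} shows that under $\|\cdot\|_\infty$ the number of facets is not bounded by any polynomial in the sample size and the dimension. This is so even when a third of the optimal radius is given up.

\section{Codimension Raises the Exponent}
\label{sec:manifolds}

Let $B\subset\R^k$ be the closed Euclidean ball of radius $\frac12$ about the origin. By a \emph{$C^r$ $k$-disc} we mean a translate of the graph of a $C^r$ map $B\to\R^{d-k}$. A pair of discs is \emph{$\eta$-flat} if the two maps are within $\eta$, in the $C^2$ norm, of affine maps with a common linear part of Euclidean operator norm at most $\sqrt k$. For small $\eta$ such a pair is a slight perturbation of two parallel flat discs, much like the \textsc{Planes} dataset of \citet{KH18}. The volume and curvature of the discs are then bounded in terms of $k$ alone.

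\begin{theorem}
\label{thm:main}
There is an absolute constant $c_0>0$ such that the following hold for all $1\le k<d$ and all $\eta>0$.
\begin{enumerate}
\item For every integer $r\ge2$ there is a normalized, $\eta$-flat pair $\M$ of $C^r$ $k$-discs in $\R^d$ with
\[
F(\M,1-\tau)\in\Omega\bigl(\tau^{-(c_0/r)\min\{d,\,k\sqrt d\}}\bigr).
\]
\item There is a normalized, $\eta$-flat pair $\M$ of $C^\infty$ $k$-discs in $\R^d$ with
\[
F(\M,1-\tau)\in\Omega\bigl(\tau^{-c_0\min\{d,\,k^2\}}\bigr).
\]
\end{enumerate}
The same lower bounds hold for $N(\M,1-\tau)$.
\end{theorem}

The manifolds do not depend on $\tau$. They must therefore carry datasets of the form \eqref{eq:data} at arbitrarily fine scales, without the different scales bringing the classes closer together. We arrange this by drawing all the switches from a single pair of parabolas.

\subsection{Switches at Every Scale}

Fix $0<\lambda\le\frac14$, and define
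\[
y^{\In}(s)=(s-1,\ s^2+1),\qquad y^{\Out}(s)=(s+1,\ s^2-1),\qquad o^{\In}=-o^{\Out}=(1-2\lambda)(-1,1).
\]
For all $s,t\ge0$,
\begin{equation}
\label{eq:parabolas}
\|y^{\In}(s)-y^{\Out}(t)\|_\infty\ \ge\ \max\{2+t-s,\ 2+s^2-t^2\}\ \ge\ 2.
\end{equation}
For an integer $q\ge2$ and a real $h>0$ with $qh\le\lambda$, put
\[
G(q,h)=\bigl\{\,jh/2,\ \ jh/2+h^2/8\ :\ j=0,1,\dots,2q-2\,\bigr\}.
\]
This is a subset of $[0,qh]$ with at most $4q$ elements.

\begin{lemma}
\label{lem:switch}
Let $\tau=h^2/16$. The sets $Y^{\In}=y^{\In}(G(q,h))$ and $Y^{\Out}=y^{\Out}(G(q,h))$, the rest points above, and the test points $g_u=(uh+\tau,\ u^2h^2-\tau)$ for $0\le u<q$ form a $(q,1-\tau)$-switch.
\end{lemma}

\begin{proof}
Condition (S1) follows from \eqref{eq:parabolas}. For (S2), note that $g_u-y^{\Out}(uh)=(\tau-1,\,1-\tau)$. Also $\|g_u\|_\infty\le\lambda$, so $g_u$ is within $1-\lambda\le1-\tau$ of both rest points.

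For (S3), let $u\ne u'$, and put $s=(u+u')h/2$ and $\Delta=(u-u')^2h^2/4$. Then $4\tau\le\Delta\le1$, and the midpoint of $g_u$ and $g_{u'}$ is $(s+\tau,\ s^2+\Delta-\tau)$. The number $t=s+2\tau$ lies in $G(q,h)$, and
\[
\frac{g_u+g_{u'}}2-y^{\In}(t)=\bigl(1-\tau,\ \ -1+\Delta-\tau-2\tau(s+t)\bigr).
\]
Since $0\le s+t\le2\lambda\le\frac12$, the second coordinate lies in $[-1+2\tau,0]$.
\end{proof}

\subsection{Threading Manifolds Through the Data}

With this switch, a point of $\Sigma_{c,T}$ is described by at most $W=12m$ parameters, although there are $2m^2$ switches. The manifolds only need to visit the parameter values in $G(q,h)^W$.

\begin{lemma}
\label{lem:thread}
Let $m$ be a positive multiple of $4$, let $d\ge k+4m^2+1$, and let $\sigma:\R^k\to[0,\lambda]^W$ be of class $C^r$, where $2\le r\le\infty$. There is a normalized pair $\M$ of $C^r$ $k$-discs in $\R^d$ such that
\[
F(\M,1-h^2/16)\ \ge\ \tfrac12q^{m^2/8}
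\]
for all $q\ge2$ and $h>0$ with $qh\le\lambda$ and $G(q,h)^W\subset\sigma([0,1]^k)$. If $\|\sigma\|_{C^2}\le C\lambda$, then the pair is $C'\lambda$-flat, where $C'$ depends only on $C$, $k$ and $m$.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix a class $c$. For each $T\in\T_c$ choose a small closed cube $Q_T$ in the interior of $B$ and smooth functions $\psi_T,\varphi_T:\R^k\to[0,1]$ such that
\begin{itemize}
\item $\psi_T=1$ on $Q_T$, and $\varphi_T=1$ on the support of $\psi_T$;
\item the supports of the $\varphi_T$ are pairwise disjoint and avoid the origin.
\end{itemize}
These choices do not depend on $\lambda$ or $\sigma$. Let $\sigma_T$ be the composition of $\sigma$ with an affine bijection of $\R^k$ that takes $Q_T$ to $[0,1]^k$.

List the elements of $T$ as $i_1,\dots,i_{|T|}$. For $s\in[0,\lambda]^W$, define $P_{c,T}(s)\in(\R^2)^V$ as follows. Its block at $i_j$ is $y^{\In}(s_j)$ if $i_j\in V_c$ and $y^{\Out}(s_j)$ otherwise. Its blocks outside $T$ are those of $o_c$. Put
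\begin{align*}
x_c(w)&=o_c+\sum_{T\in\T_c}\varphi_T(w)\,\bigl(P_{c,T}(\sigma_T(w))-o_c\bigr),\\
z_c(w)&=(-1)^c\Bigl(1+\lambda-2\lambda\sum_{T\in\T_c}\psi_T(w)\Bigr),
\end{align*}
and let $\M_c=\{(w,x_c(w),z_c(w)):w\in B\}$, with any remaining coordinates of $\R^d$ set to zero. This is a $C^r$ $k$-disc.

\emph{Distance.} Take points of $\M_1$ and $\M_2$ with parameters $w$ and $w'$. Both $-z_1(w)$ and $z_2(w')$ lie in $[1-\lambda,1+\lambda]$. If either equals $1+\lambda$, the heights differ by at least $2$.

Otherwise $\psi_T(w)>0$ for some $T\in\T_1$, and $\psi_{T'}(w')>0$ for some $T'\in\T_2$. Then $x_1(w)=P_{1,T}(s)$ and $x_2(w')=P_{2,T'}(s')$ for some $s,s'\in[0,\lambda]^W$. At an index in $T\cap T'$, one of these has a block on the parabola $y^{\In}$ and the other has a block on $y^{\Out}$. The distance is again at least $2$, by \eqref{eq:parabolas}.

For equality take $w=0$ and $w'\in Q_{T'}$. The heights differ by exactly $2$, the parameters by at most $\frac12$, and the blocks by at most $(1-2\lambda)+(1+\lambda)<2$. So $\M$ is normalized.

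\emph{Facets.} Let $q,h$ be as in the statement and let $\tau=h^2/16$. Let $X$ be the dataset \eqref{eq:data} built from the switch of Lemma~\ref{lem:switch} with $\zeta=1-\lambda$, which satisfies $\frac12\le\zeta\le1-\tau$. The projection of $\M_c$ to the coordinates $(x,z)$ contains $X_c$. Indeed, $w=0$ gives the anchor, and the parameters in $Q_T$ give every point of $\Sigma_{c,T}\times\{(-1)^c\zeta\}$.

Every $w\in B$ has $\|w\|_\infty\le\frac12\le1-\tau$. Hence $\M_c^{1-\tau}$ contains the copy of $X_c^{1-\tau}$ in the subspace where all coordinates other than $(x,z)$ vanish. A function that is $(1-\tau)$-robust for $\M$ therefore restricts to one that is $(1-\tau)$-robust for $X$. Restriction to a subspace does not increase the number of facets, so Lemma~\ref{lem:core} gives the bound.

\emph{Flatness.} Each block of $P_{c,T}(s)-o_c$ is zero or has the form $(s_j\mp2\lambda,\ s_j^2\pm2\lambda)$. If $\|\sigma\|_{C^2}\le C\lambda$, the product and chain rules show that $(x_c,z_c)$ is within $C'\lambda$ of a constant map in the $C^2$ norm.
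\end{proof}

It remains to choose $\sigma$. When $k\ge W$ it can be a smooth surjection. When $k$ is smaller, we shrink the sets $G(q,h)^W$ quickly enough that a $C^r$ map can visit all of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:paraboloid} in Appendix~\ref{sec:aux} gives a normalized, $\eta$-flat $C^\infty$ pair with exponent $k/2$ for all $k<d$. If $k>d/2$ or $d<130$, then $k/2\ge d/260$, and both parts follow. If $k<48$, then $k/2\ge k^2/96$, and part (2) follows.

So assume $k\le d/2$ and $d\ge130$. Let $m_0$ be the largest multiple of $4$ with $4m_0^2+1\le d/2$. Then $m_0\ge4$ and
\[
m_0\ \ge\ \tfrac12\sqrt{(d-2)/8}\ \ge\ \sqrt d/6.
\]
Lemma~\ref{lem:thread} applies to every positive multiple $m$ of $4$ with $m\le m_0$.

We begin with part (1). Take $m=m_0$, and put
\[
L=\lceil 3W/k\rceil,\qquad \kappa=r(L+1)+1,
\]
and for $j\ge1$,
\[
q_j=2^j,\qquad h_j=\lambda2^{-(\kappa+1)j},\qquad \tau_j=h_j^2/16.
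\]
The set $Z_j=G(q_j,h_j)^W$ lies in $[0,\lambda2^{-\kappa j}]^W$ and has at most $(4q_j)^W\le2^{3jW}$ elements.

Fix a smooth bump function $\chi:\R^k\to[0,1]$ that is supported in $(0,1)^k$ and takes the value $1$. Divide the cube $[2^{-j},2^{1-j}]^k$ into $2^{jLk}\ge|Z_j|$ subcubes of side $2^{-j(L+1)}$. Assign each $a\in Z_j$ its own subcube, and let $\chi_{j,a}$ be $\chi$ translated and scaled to that subcube. Define
\[
\sigma=\sum_{j\ge1}\ \sum_{a\in Z_j}a\,\chi_{j,a}.
\]
All the summands have disjoint supports. Hence $\sigma$ takes values in $[0,\lambda]^W$, and $\sigma([0,1]^k)$ contains every $Z_j$. The $j$th inner sum has $C^r$ norm at most
\[
C\lambda\,2^{-\kappa j}\,2^{jr(L+1)}=C\lambda\,2^{-j},
\]
where $C$ is independent of $j$ and $\lambda$. So the series converges in $C^r$, and $\|\sigma\|_{C^r}\le C\lambda$.

Let $\M$ be the pair from Lemma~\ref{lem:thread}, with $\lambda$ small enough that it is $\eta$-flat. Given $\tau\le\tau_1$, choose $j$ with $\tau_{j+1}<\tau\le\tau_j$. Then $2^{2(\kappa+1)(j+1)}>\lambda^2/(16\tau)$, and so
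\[
F(\M,1-\tau)\ \ge\ F(\M,1-\tau_j)\ \ge\ \tfrac12\,2^{jm^2/8}\ \in\ \Omega\bigl(\tau^{-m^2/(16(\kappa+1))}\bigr).
\]
Since $W=12m$, we have $\kappa+1\le r(36m/k+4)\le40r\max\{m/k,1\}$. The exponent is therefore at least
\[
\frac{\min\{km,\,m^2\}}{640\,r}\ \ge\ \frac{\min\{k\sqrt d,\,d\}}{36\cdot640\,r}.
\]

Next we prove part (2), where we may assume $k\ge48$. Let $m$ be the largest multiple of $4$ with $m\le m_0$ and $12m\le k$. Then $m\ge\min\{\sqrt d/6,\,k/24\}$ and $W\le k$. The smooth map
\[
\sigma(w)=\lambda\bigl(\sin^2(\pi w_1/2),\dots,\sin^2(\pi w_W/2)\bigr)
\]
takes $[0,1]^k$ onto $[0,\lambda]^W$, and its $C^2$ norm is proportional to $\lambda$. Let $\M$ be the pair from Lemma~\ref{lem:thread}, again with $\lambda$ small enough that it is $\eta$-flat. For small $\tau$ we may take $h=4\sqrt\tau$ and $q=\lfloor\lambda/h\rfloor$. This gives $F(\M,1-\tau)\in\Omega(\tau^{-m^2/16})$, and $m^2/16\ge\min\{d,k^2\}/9216$.
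\end{proof}

For $k=1$ and $r=2$, the two classes are arcs whose lengths are as close to $1$, and whose curvatures are as close to $0$, as we like. Their exponent still grows like $\sqrt d$. No bound on intrinsic dimension, volume and curvature can therefore control the exponent without reference to the embedding space.

\section{A Matching Upper Bound}
\label{sec:upper}

We now show that the order of the exponent in Theorem~\ref{thm:main}(1) cannot be improved for fixed $r$. Two disjoint cubes are always separated in one of $2d$ signed coordinate directions. The next lemma turns this fact into a cut that makes progress on both of its sides. Put $\theta=\pi\sqrt{d/3}$.

\begin{lemma}
\label{lem:split}
Let $A_1,A_2\subset\R^d$ be finite and nonempty, with $\dist(A_1,A_2)>2\rho$. There are nonempty subsets $A_c'\subset A_c$ and an axis-parallel hyperplane with $(A_1')^\rho$ and $(A_2')^\rho$ in opposite open half-spaces, such that
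\begin{equation}
\label{eq:split}
\Bigl(1-\frac{|A_1'|}{|A_1|}\Bigr)^\theta+\Bigl(1-\frac{|A_2'|}{|A_2|}\Bigr)^\theta\le1.
\end{equation}
\end{lemma}

\begin{proof}
Write $n_c=|A_c|$. For some signed coordinate function $\ell$, at least $n_1n_2/(2d)$ of the pairs $(a,b)\in A_1\times A_2$ satisfy $\ell(b)-\ell(a)>2\rho$. Call these pairs good. List $A_1$ as $a_1,a_2,\dots$ in nondecreasing order of $\ell$, and $A_2$ as $b_1,b_2,\dots$ in nonincreasing order. If $(a_i,b_j)$ is good, then a level set of $\ell$ strictly separates the $\rho$-neighborhoods of $A_1'=\{a_1,\dots,a_i\}$ and $A_2'=\{b_1,\dots,b_j\}$.

Suppose that \eqref{eq:split} fails for every good pair. Since $1-s\le e^{-s}$, the rectangle $(\frac{i-1}{n_1},\frac i{n_1}]\times(\frac{j-1}{n_2},\frac j{n_2}]$ of each good pair lies in the region
\[
\{(s,t):\ s,t>0,\ \ e^{-\theta s}+e^{-\theta t}>1\}.
\]
These rectangles are disjoint, lie in the unit square, and have total area at least $1/(2d)$. The whole region has area
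\[
\frac1{\theta^2}\int_0^\infty-\ln(1-e^{-v})\,dv=\frac{\pi^2}{6\theta^2}=\frac1{2d},
\]
and a part of positive area lies outside the unit square. This is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:upper}
The following bounds hold in $\R^d$.
\begin{enumerate}
\item If a dataset $X$ has $n$ points and $\dist(X_1,X_2)>2\rho$, then $F(X,\rho)\le n^{9\sqrt d}$.
\item Every normalized dataset $\M$ has $N(\M,1-\tau)\in O(\tau^{-d})$.
\item Every normalized pair $\M$ of compact $C^1$ $k$-manifolds, with or without boundary, has
\[
F(\M,1-\tau)\in O\bigl(\tau^{-\min\{d,\,9k\sqrt d\}}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (1) we build a binary tree. A node holds a closed axis-parallel box $R$, possibly unbounded or empty, and sets $A_c\subset X_c$ such that $R$ misses $(X_c\setminus A_c)^\rho$ for $c=1,2$. The root holds $\R^d$, $X_1$ and $X_2$. If $A_2$ is empty the node is a leaf with label $1$, and if $A_1$ is empty it is a leaf with label $2$. Otherwise we cut $R$ into two closed boxes with the hyperplane of Lemma~\ref{lem:split}. The child on the side of $A_1'$ receives $(A_1,\,A_2\setminus A_2')$, and the other child receives $(A_1\setminus A_1',\,A_2)$.

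Give each node the weight $(|A_1||A_2|)^\theta$. By \eqref{eq:split}, the weights of two siblings sum to at most the weight of their parent. Internal nodes have weight at least $1$, so each level has at most $n^{2\theta}$ of them. Since $|A_1|+|A_2|$ decreases at every step, internal nodes occur on at most $n-1$ levels. The tree therefore has at most $n^{2\theta+1}$ leaves.

Let $R_c$ be the union of the leaf boxes with label $c$, and put
\[
f(x)=\dist(x,R_2)-\dist(x,R_1).
\]
The closed sets $R_1$ and $R_2$ cover $\R^d$, the set $R_2$ misses $X_1^\rho$, and $R_1$ misses $X_2^\rho$. Hence both are nonempty, $f$ is $\rho$-robust, and $\D_f=R_1\cap R_2$. This intersection is a union of at most $n^{4\theta+2}$ boxes, and $4\theta+2\le9\sqrt d$ for $d\ge2$. The $\|\cdot\|_\infty$-distance to a nonempty box is a maximum of finitely many affine functions, so $f$ is computed by a ReLU network.

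For (2), let $f_0(x)=\max\{1-\dist(x,\M_1),\,-1\}$. This function is $1$-Lipschitz and equals $-1$ outside a bounded set. It is at least $\tau$ on $\M_1^{1-\tau}$ and at most $-\tau$ on $\M_2^{1-\tau}$. Interpolate $f_0$ linearly on the standard triangulation of the grid with spacing $\tau/2$. The interpolant differs from $f_0$ by at most $\tau/2$, so it is $(1-\tau)$-robust. It is constant outside a box made of $O(\tau^{-d})$ simplices, and $2d$ half-spaces cover the exterior of that box.

For (3), choose $(\tau/2)$-covers $X_c\subset\M_c$ of size $O(\tau^{-k})$, and let $\rho=1-\tau/2$. Then $\M_c^{1-\tau}\subset X_c^\rho$ and $\dist(X_1,X_2)>2\rho$. Part (1) gives the exponent $9k\sqrt d$, and part (2) gives the exponent $d$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:upper} together determine the order of the worst-case exponent.

\begin{cor}
For all $1\le k<d$,
\[
\frac{c_0}{2}\min\{d,k\sqrt d\}\ \le\ \sup_{\M}\ \limsup_{\tau\to0}\frac{\log F(\M,1-\tau)}{\log(1/\tau)}\ \le\ \min\{d,9k\sqrt d\},
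\]
where $\M$ ranges over normalized pairs of compact $C^2$ $k$-manifolds in $\R^d$, with or without boundary. If $k\ge\sqrt d$, the same bounds hold when $F$ is replaced by $N$, and when the manifolds are required to be $C^\infty$.
\end{cor}

\section{Conclusion}

The number of facets that a nearly optimal decision boundary needs depends on the norm and the codimension together. In the Euclidean norm the exponent is $O(k)$ in every embedding. Under $\|\cdot\|_\infty$ its worst case is $\Theta(\min\{d,k\sqrt d\})$. In this norm, then, codimension imposes a cost that no choice of architecture, training procedure or sample size can remove.

Like the bound of \citet{KH18}, our lower bounds require correctness on the entire tubular neighborhood, and they count convex pieces rather than parameters. The constant $c_0$ is small, and we have not tried to optimize it. Two questions remain open, both for $k$ much smaller than $\sqrt d$. The bound $9k\sqrt d$ counts facets of the decision boundary, and we do not know whether it also holds for the linear regions of the whole network. We also do not know whether $k^2$ is the right order of the exponent for $C^\infty$ manifolds.

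\appendix

\section{Auxiliary Results}
\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Let $\pi_\gamma$, for $\gamma\in\mathbb Z_m$, be independent uniform permutations of $[m]=\{1,\dots,m\}$. For $S\subset[m]$ of size $m/4$, let $t_\gamma(S)$ be the least $t$ with $\pi_\gamma(t)\in S$. Since $\Pr[t_\gamma(S)>j]\le(3/4)^j$, comparison with a geometric random variable gives
\[
\mathbb E\,(5/4)^{t_\gamma(S)}\le\sum_{j\ge1}\tfrac14(3/4)^{j-1}(5/4)^j=5.
\]
By Markov's inequality and a union bound over at most $2^m$ sets, the probability that $\sum_\gamma t_\gamma(S)>11m$ for some $S$ is at most $\bigl(10\cdot(4/5)^{11}\bigr)^m<1$. Fix permutations for which this does not happen.

Identify $V_c$ with $\{c\}\times\mathbb Z_m\times[m]$. Let $\T_c$ consist of the sets
\[
T(c,\alpha,S)=\{(c,\alpha,s):s\in S\}\ \cup\ \bigl\{(3-c,\beta,\pi_{\alpha+\beta}(t)):\ \beta\in\mathbb Z_m,\ 1\le t\le t_{\alpha+\beta}(S)\bigr\},
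\]
for $\alpha\in\mathbb Z_m$ and $|S|=m/4$. There are at most $m2^m$ of them, and each has at most $m/4+11m$ elements. This proves (a).

For (b), consider $T(1,\alpha,S)$ and $T(2,\beta,S')$, and let $\gamma=\alpha+\beta$. If $t_\gamma(S)\le t_\gamma(S')$, both sets contain $(1,\alpha,\pi_\gamma(t_\gamma(S)))$. Otherwise both contain $(2,\beta,\pi_\gamma(t_\gamma(S')))$.

For (c), some $\alpha$ has at least $m/4$ elements of the form $(c,\alpha,s)$ in $D$. Let $S$ consist of $m/4$ of these values $s$. Then $T(c,\alpha,S)\cap V_c\subset D$.
\end{proof}

The last lemma is the $\|\cdot\|_\infty$ counterpart of the concentric spheres of \citet{KH18}. It covers the cases where $d$ or $k$ is too small, or the codimension too low, for the main construction.

\begin{lemma}
\label{lem:paraboloid}
For all $1\le k<d$ and $\eta>0$, there is a normalized, $\eta$-flat pair $\M$ of $C^\infty$ $k$-discs in $\R^d$ with $F(\M,1-\tau)\in\Omega(\tau^{-k/2})$.
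\end{lemma}

\begin{proof}
By padding with zeros and restricting to a subspace, we may assume $d=k+1$. Write $\one$ for the all-ones vector of the appropriate length. For $0<\lambda\le\frac14$ and $w\in B$, put
\[
\phi(w)=-\sum_iw_i-\lambda\|w\|_2^2,\qquad \Gamma(w)=(w,\phi(w)).
\]
Let $\M_1=\Gamma(B)-\one$ and $\M_2=\Gamma(B)+\one$. For small $\lambda$ this pair is $\eta$-flat. Every partial derivative of $\phi$ lies in $[-2,0)$ on $B$, so no difference $\Gamma(w')-\Gamma(w)$ has all its coordinates negative. Hence $\|\Gamma(w')-\Gamma(w)+2\cdot\one\|_\infty\ge2$, with equality at $w=w'$, and $\M$ is normalized.

Let $\tau\le1/(8\sqrt k)$, and let $f$ be $(1-\tau)$-robust. For each $w\in B$, the function $f$ is positive at $\Gamma(w)-\tau\one$ and negative at $\Gamma(w)+\tau\one$. So it has a zero $p_w$ on the segment between them.

Take $w,w'$ of Euclidean norm at most $\frac14$. Put $\bar w=(w+w')/2$ and $\Delta=\lambda\|w-w'\|_2^2/4\le\frac1{64}$. The midpoint of $p_w$ and $p_{w'}$ is $\Gamma(\bar w)+t\one-\Delta e_{k+1}$ for some $|t|\le\tau$. Subtract from it the point $\Gamma(\bar w+2\tau\one)-\one$ of $\M_1$. The first $k$ coordinates of the difference equal $1+t-2\tau$, which lies in $[0,1-\tau]$. The last coordinate is
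\[
1+t-\Delta+\phi(\bar w)-\phi(\bar w+2\tau\one)\ \in\ [\,0,\ 1+\tau+4k\tau-\Delta\,].
\]
If $\Delta\ge6k\tau$, the midpoint therefore lies in $\M_1^{1-\tau}$, and $p_w,p_{w'}$ cannot share a facet. The Euclidean ball of radius $\frac14$ in $\R^k$ contains $\Omega(\tau^{-k/2})$ points at mutual Euclidean distance at least $\sqrt{24k\tau/\lambda}$, and their zeros all lie in different facets.
\end{proof}

\end{document}
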